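\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\qed{\hfill{$\Diamond$}\par\medskip}
\def\expect{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\real{{\mathbb R}}
\def\proof{\noindent{\bf Proof:} }
\def\eqdef{\triangleq}

\begin{document}

\title{\Large A Short Proof of the Asymptotic Optimality of Static Frequency
Caching for Finite-State Modulated Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jelenkovi\'c and Radovanovi\'c considered Poisson requests for equally sized
documents, modulated by a finite-state, stationary and ergodic semi-Markov
process. They proved that, as the cache grows, permanently storing the most
popular documents is asymptotically optimal among online policies that fetch
documents on demand. We give a short proof of this theorem. It works on time
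windows of fixed length, and uses only the Poisson marking theorem, the ergodic
theorem and the inequality $e^u\ge 1+u$. The proof applies to every
finite-state, stationary and ergodic modulating process, and to policies that
know the whole path of this process in advance.

\vspace{12pt}\noindent{\bf Keywords:} Web caching, cache fault probability,
static frequency caching, modulated Poisson requests, ergodic theorem
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Web cache holds a small part of a large collection of documents near the
users who request them. Its replacement policy decides which documents to keep,
and is commonly judged by the long-run fraction of requests that the cache
cannot serve, called the fault probability. For independent and identically
distributed requests and documents of equal size, one cannot do better than to
store the most popular documents permanently; see \cite{BM03} and Chapter~6 of
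\cite{CD73}. This rule is called {\it static frequency caching}.

When requests are correlated, the past carries information about the future,
and an adaptive policy may profit from it. Jelenkovi\'c and Radovanovi\'c
\cite{JR09} showed that, for finite-state semi-Markov modulated requests, the
relative gain vanishes as the cache size grows. Theirs is the only earlier proof
of which we are aware. It cuts time at the regeneration points of the modulating
process and has three main steps. First, the fault probability is rewritten as a
limit along regeneration times. Second, a truncation argument gives the
asymptotic probability that a rare document is requested during a cycle. Third,
since the cycle probabilities need not be ordered in the same way as the
popularities, an exchange argument treats popular and rare documents separately.

More recently, Panigrahy, Nain, Neglia and Towsley \cite{PNNT21} bounded the
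performance of non-anticipative policies by that of a cache which always holds
the documents of largest current request intensity; see also Carrasco, Ferragut
and Paganini \cite{CFP24}. Section~4.3 of \cite{PNNT21} treats modulated requests
by revealing the modulating state to the cache. That benchmark may reload its
content for free, and it is too strong to yield the theorem of \cite{JR09}; see
Remark~(ii) in Section~\ref{sec:main}.

In this paper we prove the theorem of \cite{JR09}, stated as
Theorem~\ref{theorem:main} in Section~\ref{sec:main}, without any of the three
steps above. We condition on the modulating process and look at a window of fixed
length $L$. The mean number of requests for each document in the window is then
at least its popularity times a random factor $W$, and {\it this factor is the
same for all documents}. The resulting lower bounds are ordered exactly as the
popularities are, so the best cache content for them is the static one, at every
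cache size. It remains only to note that $W/L\to 1$ by the ergodic theorem. The
argument needs no regenerative structure, and the model of
Section~\ref{sec:model} therefore allows any finite-state, stationary and ergodic
modulating process. Section~\ref{sec:concl}, which is not needed for the main
theorem, recovers the extensions in \cite{JR09} to bounded retrieval costs and,
under a long-tail condition, to unequal sizes.

Two ingredients are borrowed. As in inequality~(8) of \cite{JR09}, we count only
the first request in an interval for each document that was absent at its start;
similar counting is standard in competitive paging \cite{FKL91}. Conditioning on
the modulating process to obtain Poisson streams, and comparing its occupation
times with their means, appear in the analysis of least-recently-used caching in
\cite{JR04}. What we add is the use of fixed windows and the common factor $W$ to
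bound all policies at once.

\section{Modeling the correlated request process}
\label{sec:model}

Requests arrive at the points $\{\tau_n\}$ of a unit-rate Poisson process on
$\real$, and $R_n\in\{1,2,\dots\}$ is the document requested at time $\tau_n$.
The {\it modulating process} $J=\{J_t,\,t\in\real\}$ is right-continuous,
stationary, ergodic and independent of $\{\tau_n\}$. It has finitely many states
$1,\dots,M$, with $\nu_r\eqdef\Pr[J_t=r]>0$. Each state $r$ has a probability
mass function $q^{(r)}_i$, $i\ge1$. Given $J$ and $\{\tau_n\}$, the requests are
independent, and $R_n=i$ with probability $q_i^{(J_{\tau_n})}$. The model of
\cite{JR09}, as specified by equation~(1) there, is the case in which $J$ is
semi-Markov. As in that paper, the {\it popularities}
\[
q_i\eqdef\sum_{r=1}^M\nu_r q_i^{(r)}
\]
are assumed positive, and documents are numbered so that $q_1\ge q_2\ge\cdots$.
Since $\sum_i q_i=1$, we have $q_i\to0$.

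We write $a(x)\sim b(x)$ if $a(x)/b(x)\to1$, and $a(x)\gtrsim b(x)$ if
$\liminf a(x)/b(x)\ge1$, as $x\to\infty$. Let ${\cal R}(t,u)$ be the set of
documents requested in $[t,u)$. Let ${\cal F}_t$ be the $\sigma$-field generated
by the {\it entire} path of $J$, the points $(\tau_n,R_n)$ with $\tau_n<t$, and a
random seed that is independent of everything else and allows policies to be
randomized. For a window $[t,t+L)$ of length $L>0$, define
\begin{equation}
\label{eq:W}
W(t,L)\eqdef\min_{1\le r\le M}\frac{1}{\nu_r}\int_t^{t+L}1[J_u=r]\,du .
\end{equation}
Then $0\le W(t,L)\le L$, because the $\nu$-weighted average of the $M$ quantities
under the minimum is $L$. By stationarity, $w(L)\eqdef\expect W(t,L)/L$ does not
depend on $t$.

\begin{lemma}
\label{lemma:window}
For the request process above, $w(L)\to1$ as $L\to\infty$, and for all $t$, all
$L>0$ and all $i\ge1$,
\begin{equation}
\label{eq:window}
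\Pr[i\in{\cal R}(t,t+L)\mid{\cal F}_t]\ge 1-e^{-q_iW(t,L)} .
\end{equation}
\end{lemma}
The proof takes a few lines and is in Section~\ref{sec:proofs}.

\section{Caching policies and the optimality of the static rule}
\label{sec:main}

Documents have unit size, and the cache holds at most $x$ of them. For a policy
$\pi$ and $t\ge0$, let ${\cal C}^\pi_t$ be the cache content at time $t$, before
any request arriving at that instant is served. Request $n$ is a {\it fault} if
$R_n\notin{\cal C}^\pi_{\tau_n}$. Let ${\cal P}$ be the class of policies that
respect the capacity and have the following two properties.
\begin{itemize}
\item[(a)] The content ${\cal C}^\pi_t$ is ${\cal F}_t$-measurable for every
$t\ge0$.
\item[(b)] Apart from the initial placement, a document can enter the cache only
when it is requested.
\end{itemize}
The class ${\cal P}_c$ of \cite{JR09} consists of those policies in ${\cal P}$
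that act only at faults and decide from the requests and cache contents seen so
far. Replacement at a fault is optional. The long-run fault probability is
\begin{equation}
\label{eq:fault}
P(\pi,x)\eqdef\limsup_{T\to\infty}\frac1T\,
\expect\Bigg[\sum_{\tau_n\in[0,T]}1[R_n\notin{\cal C}^\pi_{\tau_n}]\Bigg].
\end{equation}

The static policy keeps $\{1,\dots,x\}$ forever and belongs to ${\cal P}_c$.
Document $i$ is requested on average $q_iT$ times in $[0,T]$, so the fault
probability of this policy is
\[
P_s(x)=\sum_{i>x}q_i .
\]

\begin{theorem}
\label{theorem:main}
For the finite-state, stationary and ergodic modulated request process of
Section~\ref{sec:model},
\[
\inf_{\pi\in{\cal P}}P(\pi,x)\sim\inf_{\pi\in{\cal P}_c}P(\pi,x)\sim P_s(x)
\quad\text{as }x\to\infty .
\]
\end{theorem}

\noindent{\bf Remarks:} (i) For semi-Markov $J$, the second equivalence is
Theorem~1 of \cite{JR09}. We impose no condition on the decay of $q_i$, on the
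mixing of $J$, or on higher moments of its sojourn times. (ii) Property (b)
cannot be dropped from the definition of ${\cal P}$. Take $M=2$,
$\nu_1=\nu_2=1/2$ and $q^{(1)}_{2j-1}=q^{(2)}_{2j}=2^{-j}$ for $j\ge1$. Then
$P_s(x)=2^{-x/2}$ for even $x$, whereas a cache that always holds the $x$ most
likely documents of the current state has fault probability $2^{-x}$.

\medskip
\proof Both infima are at most $P_s(x)$, so only a lower bound is needed. Fix
$\pi\in{\cal P}$ and a window $[t,t+L)$ with $t\ge0$. Let $F$ be the number of
faults in the window, and write $W=W(t,L)$. By (b), the first request in the
window for a document outside ${\cal C}^\pi_t$ is a fault, so
$F\ge|{\cal R}(t,t+L)\setminus{\cal C}^\pi_t|$. Therefore
\begin{equation}
\label{eq:chain}
\expect[F\mid{\cal F}_t]
\;\ge\;\sum_{i\notin{\cal C}^\pi_t}\big(1-e^{-q_iW}\big)
\;\ge\;\sum_{i>x}\big(1-e^{-q_iW}\big)
\;\ge\;We^{-Lq_{x+1}}\sum_{i>x}q_i .
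\end{equation}
The first inequality follows from (a) and (\ref{eq:window}). The second holds
because the terms are non-negative and non-increasing in $i$, and
$|{\cal C}^\pi_t|\le x$. The third uses $1-e^{-u}\ge ue^{-u}$ and
$q_iW\le Lq_{x+1}$ for $i>x$.

Take expectations in (\ref{eq:chain}) and add over $\lfloor T/L\rfloor$ disjoint
windows in $[0,T]$. By (\ref{eq:fault}), for every $\pi\in{\cal P}$, every $x$
and every $L>0$,
\begin{equation}
\label{eq:bound}
P(\pi,x)\ge w(L)\,e^{-Lq_{x+1}}\,P_s(x).
\end{equation}
Since $q_{x+1}\to0$, this gives
$\liminf_{x\to\infty}\inf_{\pi\in{\cal P}}P(\pi,x)/P_s(x)\ge w(L)$. Finally,
$w(L)\to1$ as $L\to\infty$. \qed

\section{Extensions and concluding remarks}
\label{sec:concl}

The same windows handle costs and sizes together. Suppose that a fault on
document $i$ costs $f(i)$, where $0<f(i)\le K<\infty$, and that the document has
finite size $z_i$, where $\inf_i z_i>0$. The capacity constraint in the
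definition of ${\cal P}$ becomes $\sum_{i\in{\cal C}^\pi_t}z_i\le x$. Define the
long-run cost $D(\pi,x)$ by weighting the $n$th term of (\ref{eq:fault}) by
$f(R_n)$.

Put $a_i\eqdef f(i)q_i$. The ratios $a_i/z_i$ are positive and tend to zero, so
in this section we may renumber the documents to make them non-increasing.
Lemma~\ref{lemma:window} and the limit $q_i\to0$ do not depend on the numbering.
Let $m=m(x)$ be the least index with $z_1+\dots+z_m\ge x$. Let $D_s(x)$ be the
cost of the static policy that stores the longest initial segment of documents
that fits.

\begin{theorem}
\label{theorem:ext}
For the request process of Section~\ref{sec:model}, with costs and sizes as
above,
\begin{equation}
\label{eq:ext}
\inf_{\pi\in{\cal P}}D(\pi,x)\gtrsim\sum_{i>m(x)}a_i\quad\text{as }x\to\infty .
\end{equation}
Consequently, $\inf_{\pi\in{\cal P}}D(\pi,x)\sim D_s(x)$ if either
{\rm(i)} all $z_i=1$ and $x$ runs through the integers, or
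{\rm(ii)} $\sum_{i>n}a_i\sim\sum_{i\ge n}a_i$ as $n\to\infty$.
\end{theorem}

\noindent{\bf Remark:} Case (i) gives Theorem~2 of \cite{JR09}, in the asymptotic
sense in which it is proved there. Case (ii) with $f\equiv1$ gives Theorem~3 of
\cite{JR09}. The threshold $\lambda$ below is the usual one from the fractional
knapsack problem.

\medskip
\proof Fix $L>0$ and $0<\theta<1$. Let $\lambda\eqdef a_m/z_m$ and
$b_i\eqdef\min(a_i,\lambda z_i)$, so that $b_i=\lambda z_i$ for $i\le m$ and
$b_i=a_i$ for $i>m$. As $x\to\infty$, we have $m\to\infty$ and $\lambda\to0$.
Hence, for all large $x$,
\begin{equation}
\label{eq:cap}
a_ie^{-Lq_i}\ge\theta b_i\quad\text{for every }i .
\end{equation}
Indeed, $e^{-Lq_i}\ge\theta$ outside a finite set of indices that does not depend
on $x$, and on that set $b_i\le\lambda z_i\to0$.

Any content ${\cal C}$ that fits satisfies
$\sum_{i\in{\cal C}}b_i\le\lambda x\le\sum_{i\le m}b_i$. Since
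$\sum_ib_i\le K$, it follows that $\sum_{i\notin{\cal C}}b_i\ge\sum_{i>m}a_i$.
Now count first requests as in (\ref{eq:chain}). For $x$ so large that
(\ref{eq:cap}) holds, the cost in $[t,t+L)$ has conditional expectation, given
${\cal F}_t$, at least
\[
\sum_{i\notin{\cal C}^\pi_t}f(i)\big(1-e^{-q_iW}\big)
\ge W\sum_{i\notin{\cal C}^\pi_t}a_ie^{-Lq_i}
\ge\theta W\sum_{i>m}a_i ,
\]
where $W=W(t,L)$. Adding over windows gives
$D(\pi,x)\ge\theta w(L)\sum_{i>m}a_i$ for all $\pi\in{\cal P}$. Letting
$x\to\infty$, and then $L\to\infty$ and $\theta\to1$, proves (\ref{eq:ext}).

In case (i), $D_s(x)=\sum_{i>m}a_i$. In case (ii), documents $1,\dots,m-1$ fit,
so $D_s(x)\le\sum_{i\ge m}a_i\sim\sum_{i>m}a_i$. The static policy belongs to
${\cal P}$, and the last assertion follows. \qed

We conclude with a comment on (\ref{eq:bound}). This bound holds at every cache
size, and it separates two effects. The factor $e^{-Lq_{x+1}}$ accounts for
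repeated requests within a window and depends only on the popularities. The
factor $w(L)$ depends only on the modulating process. Long-range dependence may
slow the convergence of $w(L)$ to $1$, but it enters the argument in no other
way.

\section{Proof of Lemma \ref{lemma:window}}
\label{sec:proofs}

Let $V_r\eqdef\int_t^{t+L}1[J_u=r]\,du$ be the time that $J$ spends in state $r$
during the window. By the ergodic theorem (Chapter~10 of \cite{KA02}),
$V_r/L\to\nu_r$ almost surely as $L\to\infty$. There are finitely many states, so
$W(t,L)/L\to1$ almost surely, and $w(L)\to1$ by bounded convergence.

By the marking theorem (Section~5.2 of \cite{KI93}), given $J$, the requests for
the documents $i=1,2,\dots$ form independent Poisson processes with rates
$q_i^{(J_u)}$ at time $u$. These processes have independent increments. Thus,
given ${\cal F}_t$, the number of requests for $i$ in $[t,t+L)$ is Poisson with
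mean
\[
\sum_{r=1}^M V_r\,q_i^{(r)}\ge\sum_{r=1}^M W(t,L)\,\nu_r\,q_i^{(r)}=q_iW(t,L),
\]
where the inequality is (\ref{eq:W}). A Poisson variable with mean $\mu$ is
positive with probability $1-e^{-\mu}$, which gives (\ref{eq:window}). \qed

\end{document}
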